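# Exactly Solving Zero-Sum Extensive-Form Games with Stochastic Action Sets Is PSPACE-Complete with Two Steps of Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an extensive-form game with stochastic action sets, Nature decides which actions are available, and each player privately learns this $k$ decisions in advance. Schwarz, Li, Sim and Ling computed compact approximate equilibria for $k=0$ and asked what happens for larger $k$. We determine the complexity of solving these games exactly, for two-player zero-sum games whose availability laws are explicitly given and independent across information sets. With no lookahead, an exact equilibrium can be found in polynomial time. With unlimited lookahead, the problem is equivalent to #P. For every fixed $k\ge2$, it is PSPACE-complete, even with one active player. The same holds for $k=1$ if an available set may be generated by several independent dice. In the PSPACE-complete cases, $\epsilon$-equilibria cannot in general be played by circuits of size polynomial in the game and $\log(1/\epsilon)$, unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. The proof stores an exponentially long truth table in the distribution of one continuation value. It also raises the known NP-hardness of exact planning with two-step transition lookahead to PSPACE-hardness.

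## 1 Introduction

Zero-sum extensive-form games (EFGs) with perfect recall can be solved exactly in polynomial time, and their equilibria have short descriptions that are easy to play (Koller and Megiddo, 1992; von Stengel, 1996). Schwarz et al. (2026b) introduced EFGs with stochastic action sets (EFGSAS), where actions may be removed at random. An evader on a road network, for example, may find some exits closed. She might learn of a closure on arrival (*ex-interim*), before setting out (*ex-ante*), or $k$ intersections ahead (*$k$-ex-interim*).

For ex-interim disclosure, Schwarz et al. compute approximate equilibria with one weight per sequence of the base game. With lookahead, their representation is exponential in the number of visible information sets. Their first open question concerns computation and compact representation in this regime.

There are reasons to expect short lookahead to be easy. The game tree is given explicitly, its availabilities are independent, and each observation becomes irrelevant after $k$ moves. Reductions from quantified Boolean formulas usually carry a growing truth assignment along the play, which is impossible here. We show that exact solution is nevertheless PSPACE-complete.

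**Our contributions.** We classify the exact solution of two-player zero-sum EFGSAS with independent availabilities. A law is *tabulated* if its possible sets are listed. It is a *dice law* if the available set is a union of independent tabulated sets. Equilibria are *compact* if they can be played to accuracy $\epsilon$ by circuits of size polynomial in the game and $\log(1/\epsilon)$.

| Disclosure | Laws | Exact value | Compact equilibria |
|---|---|---|---|
| Ex-interim | either | polynomial time | yes |
| $k=1$ | tabulated | #P-hard, in $\mathsf{FP}^{\#\mathsf P}$ | yes |
| $k=1$ | dice | **PSPACE-complete** | no, unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$ |
| Fixed $k\ge2$ | either | **PSPACE-complete** | no, unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$ |
| Ex-ante | either | #P-hard, in $\mathsf{FP}^{\#\mathsf P}$ | yes |

The two PSPACE rows are the main result. They show that seeing two steps ahead is strictly harder than seeing everything, unless $\mathsf{PSPACE}=\mathsf P^{\#\mathsf P}$. We also prove, unconditionally, that for every $k\ge1$ the set of implementable strategies can lack any polynomial-size linear description.

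All lower bounds concern exact or exponentially accurate solutions. They do not exclude algorithms that are polynomial in $1/\epsilon$.

## 2 Related Work

**Stochastic action sets.** Boutilier et al. (2018) gave efficient planning algorithms, based on rankings of actions, for one agent with ex-interim disclosure. Schwarz et al. (2026a, 2026b) treated normal-form and extensive-form games. We use their model and their notion of implementable strategy. Their algorithms need only samples and are polynomial in $1/\epsilon$, while ours need the laws and are exact.

**Planning with lookahead.** The closest lower bounds concern Markov decision processes (MDPs) with $\ell$-step transition lookahead. Pla et al. (2026a) proved that exact planning is polynomial for $\ell=1$ and NP-hard for $\ell\ge2$. Pla et al. (2026b) extended the hardness to every fixed discount factor and gave an approximation scheme for fixed $\ell$. Merlis (2026) studied a tractable class of lookahead policies. PSPACE-hardness for games against Nature goes back to Papadimitriou (1985), but there early choices and observations can stay relevant throughout play. To our knowledge, it was not known for constant lookahead.

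**Optimization over marginals.** Our upper bounds follow a known method: Koller and Megiddo (1992) solved games through best-response oracles, and Cai et al. (2012) decomposed feasible marginals into maximizers of linear objectives. Our counting example is close to the public-project problem of Gopalan et al. (2015). Embedding hard polytopes through a single knapsack constraint appears in Pokutta and Van Vyve (2013).

## 3 Preliminaries

**Notation.** Write $[r]=\{1,\dots,r\}$, $z^+=\max\{z,0\}$ and $z^-=(-z)^+$. Input numbers are rationals in binary. A random variable is *tabulated* if its values and their probabilities are listed.

**Games.** The base game is a finite two-player zero-sum EFG with perfect recall, chance moves and payoffs in $[-1,1]$. Player $i$ has sequence set $\Sigma_i$. An information set (infoset) $I$ has actions $A_I$ and parent sequence $\sigma(I)$. Its depth $\tau(I)$ is the number of earlier decisions of its owner.

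At each infoset, play is restricted to a random nonempty set $S_I\subseteq A_I$. These sets are independent of each other and of the chance moves. A *die* is a tabulated random subset of $A_I$. Under a *dice law*, $S_I$ is the union of a list of independent dice. A *tabulated law* has one die. The input length is $|\mathcal G|$.

**Disclosure.** Let $\mathcal L^k(I)$ consist of $I$ and those descendants $J$ of $I$ that have the same owner and satisfy $\tau(J)\le\tau(I)+k$. Before play, a player privately sees her sets at depths less than $k$. On reaching $I$, she privately sees $S_J$ for all $J\in\mathcal L^k(I)$. She forgets nothing. Ex-interim disclosure is $k=0$, and ex-ante disclosure is $k=\infty$.

**Implementable strategies.** A pure strategy selects an available action at each infoset as a function of the sets disclosed so far. Its *marginal* $\omega\in[0,1]^{\Sigma_i}$ gives, for each sequence, the probability that it selects all actions of that sequence. The convex hull $\Omega_i$ of these marginals is the set of *implementable strategies*.

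By independence, player 1's expected payoff is $\omega_1^\top A\omega_2$, where $A$ is the sequence-form payoff matrix of the base game. A pair of mixed strategies is therefore a Nash equilibrium (NE) exactly when its marginals form a saddle point on $\Omega_1\times\Omega_2$. The problem **Value** asks whether the value of $\mathcal G$ exceeds a given rational.

**Definition 3.1 (Compact equilibria).** A class of games has *compact equilibria* if every game $\mathcal G$ in it has, for every $\epsilon\in(0,1)$, an $\epsilon$-NE played by Boolean circuits of size $\mathrm{poly}(|\mathcal G|,\log(1/\epsilon))$. A player's circuit receives her infoset, the sets disclosed to her, and a private uniform seed drawn before play.

The definition places no limit on the time needed to find the circuits.

## 4 Exact Equilibria across Disclosure Regimes

This section gives the upper bounds and the counting lower bounds. Proofs are in Appendix A.

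### 4.1 Greedy Strategies

For $\theta\in\mathbb Q^{\Sigma_i}$, define from the leaves upward

$$
V_I=\max_{a\in S_I}\Big\{\theta[(I,a)]+\sum_{J:\,\sigma(J)=(I,a)}\mathbb E\big[V_J\mid (S_{J'})_{J'\in\mathcal L^k(I)}\big]\Big\}.\tag{1}
$$

The *$\theta$-greedy strategy* selects the first maximizing action. Let $\omega_i^\theta$ be its marginal.

**Proposition 4.1.** The vector $\omega_i^\theta$ maximizes $\langle\theta,\cdot\rangle$ over $\Omega_i$. Given oracles for $\theta\mapsto\omega^\theta_i$, one can compute in polynomial time the value and an exact NE in which player $i$ mixes at most $|\Sigma_i|$ greedy strategies.

Short descriptions of equilibria thus exist in every regime. The regimes differ in the cost of finding these descriptions and of turning them into moves.

**Theorem 4.2.** The value and an exact NE can be computed:

1. in polynomial time, for $k=0$ with dice laws;
2. in polynomial time with a #P oracle, for $k=\infty$ with dice laws and for $k=1$ with tabulated laws;
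3. in polynomial space, for dice laws with $k$ part of the input.

The classes in parts 1 and 2 have compact equilibria.

### 4.2 The Cost of Counting

**Example 4.3 (Lotteries).** Let $Y=D_1+\dots+D_n$ be a sum of independent tabulated variables. The *lottery* for $Y$ is a uniform chance move to $n$ decision nodes. Node $l$ has an action for each possible value $v$ of $D_l$, which ends the game with payoff $nv$. Only the action $D_l$ is available. A player who has seen all $n$ sets values the lottery at exactly $Y$. If $k\ge1$ and the root offers a choice between the lottery and a payoff $t$, the value is $\mathbb E\max\{t,Y\}$. Payoffs can then be scaled into $[-1,1]$.

**Proposition 4.4.** Fix $1\le k\le\infty$ and consider one-player games with tabulated laws. Computing the value is #P-hard under Turing reductions. Moreover, there are such games for which every polytope that projects onto $\Omega_1$ has $2^{\Omega(\sqrt{|\Sigma_1|})}$ facets.

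## 5 Hardness of Bounded Lookahead

We now state the main results. Proofs are in Appendix B.

**Theorem 5.1.** Value is PSPACE-complete for $k=1$ with dice laws, and for every fixed integer $k\ge2$ with tabulated or dice laws. Hardness holds when the base game has one active player and perfect information. For such games it is also PSPACE-hard to find an optimal first move.

**Theorem 5.2.** None of the classes in Theorem 5.1 has compact equilibria, unless $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.

### 5.1 Hub Games

The hard instances are chains of decisions. At each one, the player either takes one of several lotteries or moves down the chain.

**Definition 5.3 (Hub game).** A *hub game* $\mathcal H$ consists of:

- independent tabulated indices $s_1,\dots,s_r$, called its dice;
- for each $i$ and each face $s$ of die $i$, a variable $Y_{i,s}$ given as a sum of independent tabulated variables;
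- optionally, a smaller hub game $\mathcal H^-$ with dice $s^-$.

All these variables are independent. The *score* of $\mathcal H$ is the following function of its dice:

$$
Z_{\mathcal H}(s_1,\dots,s_r)=\mathbb E\max\{Z_{\mathcal H^-}(s^-),\,Y_{1,s_1},\dots,Y_{r,s_r}\}.
$$

The expectation is over $s^-$ and the $Y_{i,s_i}$. The first entry is omitted if there is no $\mathcal H^-$.

Adding a constant to every $Y_{i,s}$ at every level adds that constant to the score. We call this a *shift*.

**Lemma 5.4.** Fix an integer $k\ge1$. A hub game can be converted in polynomial time into a one-player EFGSAS with a perfect-information base game. The laws are dice laws if $k=1$ and tabulated if $k\ge2$. At the root, the player sees exactly the dice $s$, the summands of the $Y_{i,s}$, and the dice $s^-$. Her available actions have optimal continuation values $cY_{i,s_i}$ and $cZ_{\mathcal H^-}(s^-)$, for a computed constant $c>0$.

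### 5.2 Computing with Scores

A hub game affects the level above it only through the distribution of its score. We arrange for the score to be $X+\xi(X)$, where the integer $X$ is a random address and the small offset $\xi(X)$ is the data stored there.

The next level can read this data only by taking a maximum with independent variables. Their distribution functions must be monotone, so any pattern that singles out an address is a tiny perturbation of an increasing function. The unwanted terms are then far larger than the data. We cancel them exactly by moment conditions.

An *address* with radices $B_1,\dots,B_r$ is a variable

$$
X=\sum_{i=1}^rX_iP_i,\qquad P_1=1,\quad P_{i+1}=P_iB_i,
$$

whose digits $X_i$ are independent, tabulated, and take even values in $[r+1,B_i-r-2]$. A function $g(X)$ is *balanced* if

$$
\mathbb E\big[g(X)p(X_i)\mid (X_l)_{l\ne i}\big]=0
$$

for every $i$ and every polynomial $p$ of degree at most $r$.

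**Lemma 5.5 (One layer).** Let $\mathcal H$ have score $X+\xi(X)$, where $X$ is an address and $|\xi|\le1$. Suppose we are given:

- constants $c_+,c_-$ such that $\xi^+-c_+$ and $\xi^--c_-$ are balanced;
- new dice $s_1,\dots,s_r$, whose faces carry nonnegative integer labels $a_i(s)$;
- rational tables $h_i$ with $\mathbb E[h_i(s,X_i)p(X_i)]=0$ for every face $s$ and every polynomial $p$ of degree at most $r$.

Then adding one level above $\mathcal H$ and shifting gives a hub game with score

$$
\sum_{i=1}^ra_i(s_i)+\kappa\,\mathbb E_X\Big[\xi^+(X)\prod_{i=1}^rh_i(s_i,X_i)\Big],\qquad 0<\kappa\le\tfrac12.\tag{2}
$$

The new level, the shift and $\kappa$ are computable in time polynomial in $\sum_iB_i$ and the length of the given tables and constants. Only the shift depends on $c_\pm$, and nothing else about $\mathcal H$ is used.

The first term of (2) writes a new address. The second takes a positive part and applies a tensor product of linear maps. Only one copy of $\mathcal H$ is needed, so the lemma can be applied polynomially many times.

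To meet the balance conditions we multiply the data by random signs. For an even integer $m$, a *symbol* is a triple $(x,y,y')$ of independent variables, where $x$ is a fair bit and $y,y'\sim\mathrm{Bin}(m,1/2)$. It is encoded as the digit

$$
m+2\big(x+2y+2(m+1)y'\big)\qquad\text{in base }B=4(m+2)^2.
$$

A string of $q$ independent symbols defines an integer $X$, a bit string $x\in\{0,1\}^q$, and signs

$$
\chi=\prod_l(-1)^{y_l},\qquad \chi'=\prod_l(-1)^{y'_l}.
$$

A hub game *stores* $f:\{0,1\}^q\to[-1,1]$ *at scale* $\lambda\in(0,1/2]$ if its dice are groups of these symbols and its score is $X+\lambda\chi f(x)$. For $q=0$ we take $X=0$ and $\chi=1$.

**Proposition 5.6.** Let $\Phi$ be a prenex quantified 3-CNF formula with $n$ variables, of which $q\ge0$ are free. Let $f(x)=1$ if $\Phi(x)$ is true and $f(x)=-1$ otherwise. With $m=2n+4$, one can compute in polynomial time a number $\lambda$ and a hub game that stores $f$ at scale $\lambda$.

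Theorem 5.1 follows from the case $q=0$. Theorem 5.2 follows by placing the input of a PSPACE-complete language in the free variables.

### 5.3 Other Models

In an MDP with *$\ell$-step transition lookahead*, the agent is told before each move where every sequence of at most $\ell$ actions would lead. Transitions at different state-action pairs are independent.

**Corollary 5.7.** Deciding whether the optimal expected payoff exceeds a given rational is PSPACE-hard in each of the following settings.

1. One-player EFGSAS with $k=1$, dice laws, and no chance moves in the base game.
2. Explicitly given discounted MDPs with $\ell$-step transition lookahead, for every fixed $\ell\ge2$ and fixed rational discount factor $\gamma\in(0,1)$.
3. One-player EFGSAS with fixed $k\ge2$, where each action is available independently with a given probability and an empty set is redrawn.

Part 2 strengthens the NP-hardness theorems of Pla et al. (2026a, 2026b). Part 3 uses the form of availability law in the pursuit experiments of Schwarz et al. (2026b), although our probabilities are exponentially small.

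## 6 Discussion and Future Work

The timing of disclosure affects the complexity of exact solution in a non-monotone way. Without lookahead, each subtree is summarized by a number. With full lookahead, each realized game is solved separately and the results are averaged. Between these extremes, a subtree passes up a distribution with exponentially many atoms, and maxima and expectations suffice to compute on it.

Two restrictions of the construction deserve further study. For $k=1$ it uses dice with many faces, and we do not know whether independent failures of single actions already give PSPACE-hardness. It also uses many levels. Games with a fixed number of levels may correspond to levels of the counting hierarchy.

## Appendix A Omitted Proofs from Section 4

Let $D$ be the product of the denominators of all die probabilities. It has polynomial length. Every marginal of a pure strategy has coordinates in $D^{-1}\mathbb Z\cap[0,1]$.

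### A.1 Proof of Proposition 4.1

Fix a pure strategy. If it selects $a$ at $I$, put

$$
R_I=\theta[(I,a)]+\sum_{J:\,\sigma(J)=(I,a)}R_J.
$$

Let $\mathcal F_I$ be the information disclosed up to $I$. Within the subtree of $I$, it consists exactly of the sets indexed by $\mathcal L^k(I)$. The rest of $\mathcal F_I$ is independent of that subtree.

The action $a$ is $\mathcal F_I$-measurable, and $\mathcal F_I\subseteq\mathcal F_J$ for each successor $J$. Backward induction therefore gives $\mathbb E[R_I\mid\mathcal F_I]\le V_I$, with equality for the greedy strategy. Since $\langle\theta,\omega\rangle$ is $\theta[\varnothing]$ plus the sum of $\mathbb ER_I$ over initial infosets, the first claim follows.

We use the equivalence of optimization and separation (Grötschel et al., 1988, Lemma 6.2.4 and Theorem 6.4.9). For a rational polytope with a known bound on the encoding length of its vertices or facets, each of exact linear optimization and exact separation reduces to the other in oracle-polynomial time.

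The greedy oracle thus gives a separation oracle for $\Omega_1$. Consider

$$
\{(\omega,v):\ \omega\in\Omega_1,\ -1\le v\le\omega^\top A\omega'\text{ for all }\omega'\in\Omega_2\}.
$$

This polytope is defined by inequalities of polynomial length. We can separate over it by separating over $\Omega_1$ and optimizing over $\Omega_2$. Maximizing $v$ gives the value and an optimal $\omega_1^*$. We obtain $\omega_2^*$ symmetrically.

Let $\Omega_i'$ be the convex hull of all greedy marginals returned for player $i$, making one initial query so that it is nonempty. Every oracle answer is also correct for $\Omega'_i$, and the same encoding bounds apply. The computation is therefore also a valid run on $(\Omega_1',\Omega_2')$, which implies $\omega_i^*\in\Omega_i'$. A basic solution of a polynomial-size linear program now writes $\omega_i^*$ as a mixture of at most $\dim\Omega_i'+1\le|\Sigma_i|$ returned marginals. ∎

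### A.2 Proof of Theorem 4.2

It suffices to implement the greedy oracle. Each value and conditional expectation in (1) is a conditional expected $\theta$-payoff of a pure strategy. It is bounded by $\|\theta\|_1$, and its denominator divides $D$ times a common denominator of $\theta$. All these numbers have polynomial length.

*Part 1.* For $k=0$, the conditional expectations in (1) are constants. The greedy strategy ranks the actions at $I$ as $a_1,a_2,\dots$ and takes the first available one. It selects $a_j$ with probability

$$
\Pr[S_I\cap\{a_1,\dots,a_{j-1}\}=\varnothing]-\Pr[S_I\cap\{a_1,\dots,a_j\}=\varnothing].
$$

Each term is a product over dice. This gives $\mathbb EV_I$ from the leaves upward. By independence, the marginal of a sequence is the product of these selection probabilities along it.

*Part 2.* A #P oracle evaluates the expectation of any polynomial-time function of the dice whose values have a known common denominator. Indeed, we can generate each die from a uniform integer, clear denominators, add a constant to make the function nonnegative, and count.

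For $k=\infty$, the conditioning in (1) determines every $V_J$, so greedy moves are computable in polynomial time. For $k=1$, the conditional expectation in (1) equals $\mathbb E[V_J\mid S_J]$. With tabulated laws this is a polynomial-size table. The oracle computes these tables from the leaves upward, after which greedy moves are again computable in polynomial time. In both cases the oracle then gives the marginal.

*Part 3.* Evaluate (1) depth first, enumerating undisclosed dice. The recursion has polynomial depth, and each call stores an availability profile, counters and partial sums. One further enumeration of all dice gives the marginal.

*Compactness.* In parts 1 and 2, build the vectors $\theta$ and the computed rankings or tables into a circuit. Round each player's mixture to dyadic weights within total variation distance $\epsilon/8$. The result is an $\epsilon$-NE of the required size. ∎

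### A.3 Proof of Proposition 4.4

Take a simple graph on $\{0,\dots,m-1\}$ with $n$ edges. Give the edge $e=uv$ weight $w_e=m^u+m^v$, and let $t_0=\sum_um^u$. All degrees are less than $m$, so for $b\in\{0,1\}^n$ we have $w\cdot b=t_0$ exactly when $b$ is a perfect matching.

Apply Example 4.3 to $Y=w\cdot b$ with $b$ uniform. Its unscaled value $v(t)=\mathbb E\max\{t,Y\}$ satisfies

$$
v(t_0+1)-2v(t_0)+v(t_0-1)=\Pr[Y=t_0].
$$

Three values therefore count perfect matchings, which is #P-hard (Valiant, 1979).

Now take the complete graph with $m$ even. A strategy is a function $g(b)\in[0,1]$, the probability of entering the lottery. Its marginal has coordinates $\mathbb Eg$ and $\mathbb E[gb_e]$. Intersect $\Omega_1$ with the hyperplanes

$$
\mathbb E[g\cdot(Y-t_0)]=\mathbb E(Y-t_0)^+,\qquad \mathbb Eg=\Pr[Y>t_0]+2^{-n}.
$$

The first forces $g=1$ on $\{Y>t_0\}$ and $g=0$ on $\{Y<t_0\}$. The second then says that the values of $g$ on perfect matchings sum to one. The coordinates $\mathbb E[gb_e]$ thus range over a scaled translate of the perfect matching polytope.

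Every polytope projecting onto the latter has $2^{\Omega(m)}$ facets (Rothvoss, 2017). Intersecting with hyperplanes does not increase the number of facets, and $|\Sigma_1|=\Theta(m^2)$. ∎

## Appendix B Omitted Proofs from Section 5

### B.1 Proof of Lemma 5.4

Each level becomes a decision node, called a hub. All moves are observed.

For $k=1$, the hub has an action $(i,s)$ leading to the lottery for $Y_{i,s}$. If there is a next level, it also has an action *down* leading to the next hub. The available actions are *down* and $(1,s_1),\dots,(r,s_r)$. This is a dice law. The immediate successors of the hub are its lottery nodes and the next hub.

For $k\ge2$, a hub at depth $t$ has actions $1,\dots,r$ and, if there is a next level, *down*. All are always available.

- Action $i$ leads to a *die node* at depth $t+1$. It has one action for each face $s$, and only $s_i$ is available. Action $s$ leads through $k-2$ single-action nodes to the lottery for $Y_{i,s}$, whose nodes have depth $t+k$.
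- Action *down* leads through $k-2$ single-action nodes to the next hub, at depth $t+k-1$. Its die nodes have depth $t+k$. All other random sets below it have depth at least $t+2k-1>t+k$.

These laws are tabulated.

In both constructions, choices occur only at hubs. Within its subtree, a hub sees exactly its own dice, its own summands and the next hub's dice. A lottery is therefore worth $Y_{i,s_i}$. By backward induction, *down* is worth the expectation of the next hub's maximum given $s^-$, which is $Z_{\mathcal H^-}(s^-)$. Finally, scale all payoffs by a constant $c>0$ so that they lie in $[-1,1]$. ∎

### B.2 Proof of Lemma 5.5

Let $N=P_{r+1}$ and $\phi(j)=(j+1)/N$.

**Step 1: a perturbation for each digit.** Fix $i$ and a face $s$, and let $C(d)=\Pr[X_i\le d]$. We define a function $u=u_{i,s}$ on $\{-1,\dots,B_i-1\}$. For $d$ in the support of $X_i$, set

$$
u(d)=h_i(s,d),\qquad u(d-1)=\begin{cases}0&i=1,\\ h_i(s,d)&i\ge2.\end{cases}
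$$

These assignments do not conflict, because the support consists of even numbers. They also avoid the spare sets $\{0,\dots,r-1\}$ and $\{B_i-r-1,\dots,B_i-2\}$.

Set $u=0$ at all other points outside the spare sets. On the spare sets, choose $u$ so that

$$
\sum_du(d)C(d)p(d)=0=\sum_du(d)(1-C(d))p(d)\qquad\text{whenever }\deg p<r.\tag{3}
$$

We have $C=0$ on the lower spare set and $C=1$ on the upper one. Hence (3) consists of two separate $r\times r$ Vandermonde systems, which can be solved in polynomial time.

For $\alpha,\beta\in\{0,1\}$ and $\deg p<r$, it follows that

$$
\sum_{d=0}^{B_i-1}u(d-\alpha)p(d)=0,\qquad\sum_{d=0}^{B_i-1}u(d-\alpha)C(d-\beta)p(d)=0.\tag{4}
$$

The first identity, and the second for $\alpha=\beta$, follow from (3) by shifting the index, since $u(-1)=u(B_i-1)=0$. Changing $\beta$ changes the second sum by $\pm\mathbb E[u(X_i-\alpha)p(X_i)]$. This is zero, because $u(X_i-\alpha)$ is either $h_i(s,X_i)$ or identically zero.

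**Step 2: nearly uniform integers.** Choose $\eta\in(0,1]$ of polynomial length with $2\eta B_i\|u_{i,s}\|_\infty\le1$ for all $i,s$. Let $W_{i,s}=\sum_lD_lP_l$ have independent digits. For $l\ne i$, the digit $D_l$ is uniform on $\{0,\dots,B_l-1\}$, while

$$
\Pr[D_i=d]=1/B_i+\eta\,(u(d)-u(d-1)).
$$

Thus $W_{i,s}$ is a sum of independent tabulated variables.

Write $j\in\{0,\dots,N-1\}$ as $j=HP_{i+1}+dP_i+L$, with $0\le d<B_i$ and $0\le L<P_i$. Comparing digits from the top gives

$$
\Pr[W_{i,s}\le j]=\phi(j)+\eta_iw_{i,s}(j),\qquad\eta_i=\eta P_{i+1}/N,
$$

where

$$
w_{i,s}(j)=\Big(1-\frac{L+1}{P_i}\Big)u(d-1)+\frac{L+1}{P_i}\,u(d).\tag{5}
$$

By (4), $\sum_jw_{i,s}(j)=0$, so $\mathbb EW_{i,s}=(N-1)/2$. Since $X_1\ge1$, subtracting one from $X$ changes only its first digit. Therefore

$$
w_{i,s}(X)=h_i(s,X_i),\qquad w_{i,s}(X-1)=\begin{cases}0&i=1,\\h_i(s,X_i)&i\ge2.\end{cases}\tag{6}
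$$

**Step 3: the expected maximum.** Fix faces $s_1,\dots,s_r$ and omit them from the notation. The distribution function of $W=\max_iW_i$ is

$$
F=\prod_i(\phi+\eta_iw_i)=\sum_{T\subseteq[r]}\eta_TF_T,
$$

where $\eta_T=\prod_{i\in T}\eta_i$ and $F_T=\phi^{\,r-|T|}\prod_{i\in T}w_i$.

For $z\in[0,N]$ we have $\mathbb E\max\{z,W\}=N-\int_z^NF(\lfloor t\rfloor)\,dt$. Since $|\xi|\le1$, this gives

$$
\mathbb E\max\{X+\xi,W\}=N-\mathbb E\sum_{j=X}^{N-1}F(j)+\mathbb E[\xi^+F(X)]-\mathbb E[\xi^-F(X-1)].\tag{7}
$$

We expand (7) over $T$ and use three cancellations.

*(a) If $T\ne\varnothing$, then $\mathbb E\sum_{j=X}^{N-1}F_T(j)=0$.*

Let $i=\min T$. Condition on all digits of $X$ except $X_i$, so that $X=H_0P_{i+1}+X_iP_i+L_0$. Group the indices $j=HP_{i+1}+dP_i+L$ by the pair $(H,L)$.

Within a group, $\phi(j)$ is affine in $d$. So is $w_l(j)$ for each $l>i$, by (5), because the $l$-th digit of $j$ is fixed. Hence $F_T(j)$ is a polynomial in $d$ of degree less than $r$, multiplied by a fixed linear combination of $u(d-1)$ and $u(d)$.

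The conditional probability that $X\le j$ is

$$
\begin{cases}0&H<H_0,\\ 1&H>H_0,\\ C(d)&H=H_0,\ L\ge L_0,\\ C(d-1)&H=H_0,\ L<L_0.\end{cases}
$$

In each case the sum over $d$ vanishes by (4).

*(b) If $T\ne[r]$, then $\xi^\pm$ may be replaced by $c_\pm$ in the terms indexed by $T$.*

Choose $i\notin T$ and fix the other digits. By (6), $F_T(X)$ and $F_T(X-1)$ are polynomials in $X_i$ of degree at most $r$. The claim follows because $\xi^\pm-c_\pm$ are balanced.

*(c) If $T\ne\varnothing$, then $\mathbb EF_T(X)=\mathbb EF_T(X-1)=0$.*

Choose $i\in T$ and fix the other digits. By (6), each expression is $h_i(s_i,X_i)$ times a polynomial in $X_i$ of degree less than $r$, possibly zero. Its mean vanishes by the assumption on $h_i$.

Only $T=\varnothing$ and $T=[r]$ remain. By (6), $F_{[r]}(X)=\prod_ih_i(s_i,X_i)$ and $F_{[r]}(X-1)=0$. Consequently

$$
\mathbb E\max\{X+\xi,W\}=c_0+\eta_{[r]}\,\mathbb E\Big[\xi^+\prod_ih_i(s_i,X_i)\Big],\tag{8}
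$$

where

$$
c_0=N-\mathbb E\sum_{j=X}^{N-1}\phi(j)^r+c_+\mathbb E[\phi(X)^r]-c_-\mathbb E[\phi(X-1)^r].
$$

This constant does not depend on the faces. By the formulas for sums of powers, it is the expectation of an explicit polynomial in $X$ of degree at most $r+1$. The moments of $X$ are obtained by adding one independent digit at a time and applying the binomial theorem. So $c_0$ is computable in polynomial time.

**Step 4: writing the new address.** Let $K=N+2^r\max_{i,s}a_i(s)$. Put $Y_{i,s}=W_{i,s}+R_{i,s}$, where the independent variable $R_{i,s}$ equals

$$
0\quad\text{or}\quad iK+2^{r-i+1}a_i(s),
$$

each with probability $1/2$. These variables define the new level above $\mathcal H$.

Call $i$ *active* if $R_{i,s_i}\ne0$. If $i$ is the largest active index, then $Y_{i,s_i}\ge iK$, while every other entry of the maximum is at most $iK$. This event has probability $2^{-(r-i+1)}$. With probability $2^{-r}$, no index is active. The new score is therefore

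$$
\sum_{i=1}^r\Big[2^{-(r-i+1)}\Big(iK+\frac{N-1}2\Big)+a_i(s_i)\Big]+2^{-r}\,\mathbb E\max\{X+\xi,W\}.
$$

Substitute (8) and shift away the constant terms. This gives (2) with $\kappa=2^{-r}\eta_{[r]}$. ∎

### B.3 Proof of Proposition 5.6

Every table below has entries in $[-1,1]$ and at most $2n+2=m-2$ input bits.

Split a nonempty string of at most $m-2$ symbols into $r$ consecutive groups of at most four. A group of $e$ symbols is a digit of radix $B^e$. Its value is even and lies in $[m,B^e-m-2]$. The string is thus an address with polynomial radices.

For $y\sim\mathrm{Bin}(m,1/2)$, the vanishing of $m$-th finite differences gives

$$
\mathbb E[(-1)^yp(y)]=0\qquad\text{whenever }\deg p<m.\tag{9}
$$

The value of a group is affine in each of its variables $y_l$ and $y_l'$. Hence $\chi g(x)$, $\chi'g(x)$ and $\chi\chi'g(x)$ are balanced for every function $g$ of the bits. Let $\chi_i$ and $\chi'_i$ denote the factors of $\chi$ and $\chi'$ from group $i$. Each table $h_i$ below depends on $X_i$ through its bits and one factor $\chi_i$ or $\chi_i\chi_i'$. By (9), it satisfies the hypothesis of Lemma 5.5.

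In each application of that lemma, die $i$ generates a group of new symbols, which we mark with a tilde. Its label $a_i$ is their contribution to the new integer $\tilde X$.

**Linear gates.** Suppose $g:\{0,1\}^p\to[-1,1]$ is stored at scale $\lambda$. For each group $i$, let $M_i$ be a rational matrix indexed by up to four new bits $\tilde x_{(i)}$ and the old bits $x_{(i)}$. If there are no new bits, the die has one face. We show how to store

$$
\tilde g(\tilde x)=\sum_xg(x)\prod_iM_i(\tilde x_{(i)},x_{(i)}),
$$

provided $|\tilde g|\le1$.

Shift the score by $1/2$. Then $\xi=1/2+\lambda\chi g\in[0,1]$, so we can take $c_+=1/2$ and $c_-=0$. Set

$$
h_i=\tilde\chi_i\,\chi_i\,M_i(\tilde x_{(i)},x_{(i)}).
$$

Since $\mathbb E\chi=0$ and $\chi^2=1$, formula (2) gives the score $\tilde X+\kappa\lambda2^{-p}\tilde\chi\,\tilde g(\tilde x)$.

Using identity matrices on all but one group, we can apply any linear map to at most four adjacent bits. In particular, we can swap adjacent bits, add a bit on which the table does not depend, or copy a bit $b$ using the matrix $\mathbf 1[\tilde b_1=\tilde b_2=b]$.

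**The product gate.** Suppose a table $g(z,b)\in\{-1,1\}$ is stored, where $z\in\{0,1\}^p$, $1\le p\le n+1$, and $b$ is one bit. We show how to store $g(z,0)g(z,1)$.

First use copies and swaps to store

$$
(z_1,b_1,\dots,z_p,b_p)\mapsto g(z,b_1)\,\mathbf 1[b_1=\dots=b_p].
$$

Next shift by $1/2$ and apply Lemma 5.5 with groups $(z_i,b_i)$, one new symbol per group, and

$$
h_i=\chi_i\,\mathbf 1[\tilde z_i=z_i]\cdot\begin{cases}\tilde\chi_i&b_i=0,\\ \tilde\chi'_i&b_i=1.\end{cases}
$$

After dropping the tildes, the score is $X+\xi$ with

$$
\xi=\mu\,\big(\chi g(z,0)+\chi'g(z,1)\big),
$$

for a known $\mu\in(0,1/2]$.

For $\alpha,\beta\in\{-1,1\}$ we have $|\alpha+\beta|=1+\alpha\beta$. Therefore

$$
\xi^\pm=\frac\mu2\Big(1+\chi\chi'g(z,0)g(z,1)\pm\chi g(z,0)\pm\chi'g(z,1)\Big).
$$

Both $\xi^+-\mu/2$ and $\xi^--\mu/2$ are balanced. Apply Lemma 5.5 once more, with no preliminary shift, one symbol per group, $c_\pm=\mu/2$, and

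$$
h_i=\tilde\chi_i\,\chi_i\chi_i'\,\mathbf 1[\tilde z_i=z_i].
$$

The signs $\chi$, $\chi'$ and $\chi\chi'$ have mean zero and are independent of $z$. The resulting score is thus

$$
\tilde X+\kappa\mu2^{-p-1}\,\tilde\chi\,g(\tilde z,0)g(\tilde z,1),
$$

as required.

**Evaluating the formula.** Order the variables with the free ones first and the others in quantifier order. For $q\le j\le n$, let $f_j(x_1,\dots,x_j)\in\{-1,1\}$ be the truth value after quantifying the remaining variables. We store the tables

$$
\hat f_j(x,c)=f_j(x)^c,\qquad c\in\{0,1\},
$$

for $j=n,n-1,\dots,q$.

Begin with a hub whose only die is one symbol, and whose variable $Y_{1,s}$ is the constant $X+\chi/2$ determined by that symbol. It stores the all-ones table on one bit. Add bits to obtain the all-ones table on $(x_1,\dots,x_n,c)$.

For each clause, move its variables next to $c$, multiply by zero the entries where $c=1$ and the clause is false, and undo the swaps. The table now equals one for $c=0$, and equals the indicator of the 3-CNF for $c=1$. The linear map $(v_0,v_1)\mapsto(v_0,2v_1-v_0)$ on the bit $c$ gives $\hat f_n$.

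Suppose $\hat f_j(x,b,c)$ is stored, where $b=x_j$ and $j>q$. A linear gate from $(b,c)$ to $(c_0,c_1,b)$ gives the $\pm1$ table $f_j(x,b)^{c_b}$. The product gate then gives

$$
f_j(x,0)^{c_0}f_j(x,1)^{c_1}.
$$

For each $x$, its four entries are $1,\alpha,\beta,\alpha\beta$, where $\alpha=f_j(x,0)$ and $\beta=f_j(x,1)$. Since

$$
\alpha\wedge\beta=\frac{\alpha+\beta+\alpha\beta-1}2,\qquad\alpha\vee\beta=\frac{\alpha+\beta-\alpha\beta+1}2,
$$

one linear gate from $(c_0,c_1)$ to $c$ gives $\hat f_{j-1}$. Once $\hat f_q$ is stored, a last linear gate removes $c$ by selecting $c=1$.

**Size.** There are polynomially many layers. Before shifting, each layer and its factor $\kappa$ depend only on its gate and grouping, so their lengths are bounded by one fixed polynomial. Every scale is a product of polynomially many such factors and powers of two. Hence the constants $c_\pm$ and the shifts have polynomial length. Each level receives a sum of polynomially many shifts, so the whole construction takes polynomial time. ∎

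### B.4 Proof of Theorem 5.1

Membership follows from Theorem 4.2. Deciding the truth of a closed quantified 3-CNF formula is PSPACE-complete (Stockmeyer and Meyer, 1973).

For such a formula, Proposition 5.6 gives a hub game with constant score $\lambda$ if the formula is true and $-\lambda$ otherwise. Place it below a hub whose only other option pays zero, and apply Lemma 5.4. The value is $c\lambda$ for a true formula and zero for a false one. The optimal first move is unique, and it is *down* exactly when the formula is true. ∎

### B.5 Proof of Theorem 5.2

Let $L\in\mathsf{PSPACE}$. The Stockmeyer–Meyer construction gives, for each $q$, a polynomial-size quantified 3-CNF formula with $q$ free variables that defines $L\cap\{0,1\}^q$. Store its truth table $f$ using Proposition 5.6.

Place this hub game below a hub whose only other option is a lottery for an independent copy $\bar X$ of $X$, with one summand per symbol. Apply Lemma 5.4. The resulting game has size polynomial in $q$, and the root observes exactly $X$ and $\bar X$.

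For $x\in\{0,1\}^q$, consider the observation in which both strings have symbols $(x_l,0,0)$. It is computable from $x$ in polynomial time and has probability

$$
\pi=2^{-2q(2m+1)}.
$$

At this observation $X=\bar X$ and $\chi=1$. The value of *down* minus the value of the lottery is therefore $c\lambda f(x)$.

Set $\epsilon=\pi c\lambda/3$, so that $\log(1/\epsilon)$ is polynomial in $q$. A strategy that chooses wrongly at this observation with probability $\delta$ loses at least $\delta\pi c\lambda$ in total. Every $\epsilon$-optimal strategy thus has $\delta\le1/3$ for every $x$.

Compact equilibria would give polynomial-size randomized circuits for $L$ with error at most $1/3$. Reduce the error below $2^{-q}$ by majority vote, and fix a seed that works for all inputs (Adleman, 1978). Then $L\in\mathsf{P/poly}$. ∎

### B.6 Proof of Corollary 5.7

A *dice tree* is either a constant, or a list of independent dice in which each face $s$ of die $i$ carries a dice tree $\mathcal T_{i,s}$. A constant is its own score. Otherwise the score at faces $(s_i)$ is $\mathbb E\max_iZ_{\mathcal T_{i,s_i}}$, where the expectation is over the top dice of the subtrees. Adding a constant to all leaves shifts the score.

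Every sum $D_1+\dots+D_n$ of independent tabulated variables is the score of a polynomial-size dice tree. To see this, shift so that all values lie in $[0,M]$, and use the $D_l$ as dice. Attach to face $v$ of die $l$ a tree with one fair two-faced die and leaves

$$
0\quad\text{and}\quad l2^nM+2^{n-l+1}v.
$$

As in Step 4 of Appendix B.2, the score is $\sum_lD_l$ plus a known constant, which we remove by shifting.

A hub game can therefore be converted into a polynomial-size dice tree with the same score. Replace each $Y_{i,s}$ by the tree just described, and attach the next level through a die with one face. By Appendix B.4, comparing the expected score of a dice tree with a rational is PSPACE-hard.

*Part 1.* Give each nonconstant node an action $(i,s)$ leading to $\mathcal T_{i,s}$, and make $(i,s_i)$ available for each $i$. With $k=1$, a node sees its own dice and those of its children. Backward induction shows that the value is the expected score. The base game has no chance moves.

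*Part 2.* Shift the leaves to be nonnegative. Let the nodes be states, the dice be actions, and the faces be random transitions. Insert $\ell-2$ deterministic steps before each child. At a node, the agent then sees its dice and those of the children they select, and no deeper dice.

A leaf reached after $t$ steps pays $\gamma^{-t}$ times its constant and moves to an absorbing state with reward zero. The same induction shows that the optimal discounted return is the expected score. Scale the rewards into $[0,1]$ and adjust the threshold.

*Part 3.* In the construction for $k\ge2$, every set is either always full or always a singleton. For the first kind, use availability probability one. For the second, let $\rho(a)$ be the probability of $\{a\}$, and make each action $a$ available independently with probability $\zeta\rho(a)$.

The set is nonempty with probability at most $\zeta$. It equals $\{a\}$ with probability at least $\zeta\rho(a)(1-\zeta)$. After empty sets are redrawn, its law is thus within total variation distance $\zeta$ of the original.

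If the game has $n$ decision nodes, the payoff of every strategy changes by at most $2n\zeta$, and so does the value. Take $\zeta=c\lambda/(8n)$ in the instances of Appendix B.4. Comparing the new value with $c\lambda/2$ decides the formula. ∎
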